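\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Is}{\mathcal{I}_{\mathrm{st}}}

\title{How predictable is approximate white noise?\\ Sharp bounds for non-stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of determining how well a time series can be forecast if its autocorrelations are bounded by a threshold $\Delta$. Such bounds are the null hypotheses of relevant white noise tests, and $\Delta$ has been proposed as a measure of market efficiency. One might expect $d$ past values to explain a fraction of order $d\Delta^2$ of the variance. We show that the worst case is of exact order $\min\{1,d\Delta^2+d^3\Delta^4\}$ when $2d$ lags are controlled. The upper bound needs no stationarity, mixing or spectral assumptions. Approximate white noise is therefore guaranteed to be unpredictable up to a memory of order $\Delta^{-4/3}$, and no further. This order is unchanged by controlling any larger polynomial number of lags. We determine the critical exponent for every number of lags and find that the expected value $2$ requires exponentially many. As an application we show that the maximum correlation test with $n$ observations detects all predictable stationary Gaussian series of memory $n^{a}$ if $a<2/3$. For $a>2/3$ there are series with super-polynomially small prediction error whose entire sample correlogram agrees with that of independent noise up to $o_\p(n^{-1/2})$.
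\end{abstract}

\section{Introduction}

White noise tests are among the most frequently used tools of time series analysis, and the reason for running one is usually a question about prediction. Residuals are inspected to see whether a model has left forecastable structure behind, and returns are inspected to see whether past prices can be exploited. In the time domain such tests use either the sum of squared sample autocorrelations, as in Box and Pierce (1970), or their maximum, for which we refer to Xiao and Wu (2014) and Hill and Motegi (2020).

An exact white noise hypothesis is rarely believed. Following related proposals of B\"ucher et al.\ (2023) and van Delft and Dette (2024), Bastian (2024) replaced it by a relevant hypothesis. In terms of the local autocorrelation function of a non-stationary series it reads
\begin{equation}\label{H}
H_0(\Delta):\ \sup_{h\ge1}\sup_{t\in[0,1]}|\rho(h,t)|\le\Delta ,
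\end{equation}
and it is tested by inspecting a growing number of lags. The smallest threshold that is not rejected, $0.029$ for daily returns of the S\&P500, is then read as a measure of market efficiency in the spirit of Fama (1970) and Campbell et al.\ (1997).

This reading presupposes that small autocorrelations entail little predictability, and that implication is our subject. How many past values does a linear forecaster need before a series with autocorrelations at most $\Delta$ can become predictable? Classical arguments place this critical memory between $\Delta^{-1}$ and $\Delta^{-2}$. By Gershgorin's theorem, $d\le1/\Delta$ past values explain at most the fraction
\begin{equation}\label{gersh}
d\Delta^2/(1-(d-1)\Delta)
\end{equation}
of the variance, with equality if the first $d$ autocorrelations equal $-\Delta$. In the other direction, removing an arc of length of order $\Delta$ from a flat spectrum keeps all autocorrelations below $\Delta$, while the prediction error decays like $\exp(-cd\Delta^2)$ (Rosenblatt, 1957).

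There are good reasons to expect the answer $\Delta^{-2}$. A spectral density bounded away from zero gives the bound $Cd\Delta^2$. Moreover, the rank bound of Welch (1974) shows that \emph{exact} prediction of a stationary series requires $d\gtrsim\Delta^{-2}$ once $2d$ lags are controlled. However, \eqref{H} provides no lower bound on the spectrum, and without one the inverse of the correlation matrix is uncontrolled. Prediction for degenerate spectra is a well developed subject, see Babayan and Ginovyan (2023) and Borichev et al.\ (2020), but the results there are phrased in terms of the zeros, the support or the concentration of the spectral measure. We are not aware of earlier bounds in terms of $\Delta$ alone that close the gap.

\medskip
\noindent\textbf{Our Contributions:} We show that the critical exponent is $4/3$.
\begin{enumerate}
\item If $2d$ lags are controlled, the worst case logarithmic reduction of the prediction error has exact order $d\Delta^2+d^3\Delta^4$ (Theorem \ref{t2}). The upper bound holds for arbitrary non-stationary series and is attained by stationary Gaussian ones.
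\item For stationary series we determine the critical memory, up to logarithmic factors, for every number of lags. Its exponent rises from $1$ to $4/3$, stays there for all larger polynomial numbers of lags, and reaches $2$ only at about $e^{1/\Delta}$ lags (Theorem \ref{t3} and Corollary \ref{c1}).
\item The maximum correlation test ceases to detect predictable series at memory $n^{2/3}$ (Theorem \ref{t4}).
\end{enumerate}

From a technical perspective the upper bounds rest on a rigidity property of linear filters: a filter cannot amplify a few directions enormously without also amplifying many others. For the lower bounds we replace the spectrum on an arc of length about $d\Delta^2$ by about $d^2\Delta^2$ atoms, placed so that the autocorrelations hardly change. A predictor can annihilate the atoms and then profits from a spectral gap far wider than $\Delta$. The placement of the atoms comes from Tur\'an's power sum theory (Erd\H{o}s and R\'enyi, 1957; Andersson, 2008).

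\medskip
\noindent\textbf{Additional Notations.} We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if also $y\lesssim x$. Constants $c,C>0$ are absolute unless stated otherwise. We put $\ell=\log(1/\Delta)$, $\T=\R/\mathbb Z$, $e(\theta)=e^{2\pi i\theta}$ and $\hat\mu(h)=\int e(h\theta)\,d\mu(\theta)$. Polynomials are regarded as functions on $\T$ through $z=e(\theta)$, except that $P(0)$ always denotes the constant coefficient. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L^2(\T)$ and $L^\infty(\T)$.

\section{Predictability of Univariate Time Series}

Let $X_1,X_2,\dots$ be real random variables with mean zero and variance one. We consider a forecaster who uses the last $d$ observations and keeps the same coefficients for $k$ consecutive periods. The smallest attainable error and its logarithmic reduction are
\[
\sigma^2_{d,k}=\min_{\phi\in\R^d}\frac1k\sum_{t=d+1}^{d+k}\E\Big(X_t-\sum_{j=1}^d\phi_jX_{t-j}\Big)^2,\qquad I_{d,k}=-\log\sigma_{d,k}^2 .
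\]
The explained fraction of the variance is $1-\sigma_{d,k}^2\simeq\min\{1,I_{d,k}\}$. For a stationary series with spectral measure $\mu$ and autocorrelations $\rho=\hat\mu$ these quantities do not depend on $k$, and we write $\sigma_d^2$ and $I_d$. In this case $\sigma_d^2$ is the minimum of $\int|P|^2d\mu$ over polynomials of degree at most $d$ with $P(0)=1$.

\subsection{Assumptions}

\begin{enumerate}
\item[\textbf{(W)}] $|\E X_iX_j|\le\Delta$ for all $1\le i<j\le d+k$.
\item[\textbf{(R)}] $d^2\Delta^2\le\min\{d,k\}/100$.
\end{enumerate}
Assumption (W) is the finite sample form of \eqref{H}, and it is our only assumption on the series. Assumption (R) fixes a parameter range which contains all the transitions in Corollary \ref{c1}.

Let $\I(d,k,\Delta)$ be the supremum of $I_{d,k}$ over all series satisfying (W), and let $\Is(d,k,\Delta)\le\I(d,k,\Delta)$ be the supremum over stationary ones. For these, (W) says that $|\rho(h)|\le\Delta$ for $1\le h<d+k$. Thus $k$ measures how far the controlled lags extend beyond the memory, and $k=\infty$ is allowed.

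\subsection{Sharp bounds for the prediction error}

We begin with an inequality for general correlation matrices.

\begin{theorem}\label{t1}
Let $k\le d$ and $\kappa=\sum_{1\le i\ne j\le d+k}(\E X_iX_j)^2$. If $\kappa<k/4$, then
\[
I_{d,k}\lesssim\frac{\kappa+\kappa^2\log(2d/k)}{k}.
\]
\end{theorem}

Our main result shows that the quadratic term reflects the true behaviour.

\begin{theorem}\label{t2}
Assume that (R) holds.
\begin{enumerate}
\item[(i)] For $d\le k<\infty$ we have $\I(d,k,\Delta)\lesssim d\Delta^2+d^3\Delta^4$. If in addition $k\le d(2+d\Delta)^a$ for some $a\ge0$, then, with constants depending only on $a$,
\[
\Is(d,k,\Delta)\simeq\I(d,k,\Delta)\simeq d\Delta^2+d^3\Delta^4 .
\]
\item[(ii)] If $k\le d$ and $d\Delta$ exceeds a suitable absolute constant, then
\[
\frac{d^4\Delta^4}{k}\lesssim\Is(d,k,\Delta)\le\I(d,k,\Delta)\lesssim\frac{d^4\Delta^4}{k}\log\frac{2d}k .
\]
\end{enumerate}
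\end{theorem}

Hypothesis \eqref{H} involves all lags, and for fixed $t$ the function $\rho(\cdot,t)$ is the autocorrelation function of a stationary series. The next result describes what is gained from the very long lags.

\begin{theorem}\label{t3}
Assume that (R) holds and that $d\le k\le\infty$. Then, with $1/\log\infty=0$,
\[
d\Delta^2\log(2+d\Delta)+\frac{d^3\Delta^4}{\log^2(2k)}\ \lesssim\ \Is(d,k,\Delta)\ \lesssim\ \ell^2\Big(d\Delta^2+\frac{d^3\Delta^4}{\log^2(2k)}\Big).
\]
\end{theorem}

In particular, the bound $Cd\Delta^2$ is false even if all lags are controlled, although it then fails only by logarithmic factors. Define the critical memory
\[
d^*(k,\Delta)=\min\{d:\Is(d,k,\Delta)\ge1\}.
\]
By \eqref{gersh} we have $d^*(1,\Delta)\simeq\Delta^{-1}$. Solving the bounds of the three theorems for $d$ gives the following picture.

\begin{corollary}\label{c1}
As $\Delta\to0$ with $a$ fixed,
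\begin{align*}
d^*&=\Delta^{-1-a/4+o(1)}&&\text{for }k=\lceil\Delta^{-a}\rceil,\ 0<a\le4/3,\\
d^*&\simeq\Delta^{-4/3}&&\text{for }k=\lceil\Delta^{-a}\rceil,\ a>4/3,\\
d^*&=\Delta^{-(4+2a)/3+o(1)}&&\text{for }k=\lceil\exp(\Delta^{-a})\rceil,\ 0<a\le1,
\end{align*}
where the constants depend on $a$. For $k=\infty$ we have $\Delta^{-2}\ell^{-2}\lesssim d^*\lesssim\Delta^{-2}\ell^{-1}$.
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item[1)] Theorem \ref{t2} tells us how to choose the threshold in \eqref{H}. To guarantee that $d$ past values explain at most a fraction $\varepsilon\le1/2$ of the variance, one should control $2d$ lags at the level
\[
\Delta\simeq\min\{\varepsilon^{1/2}d^{-1/2},\ \varepsilon^{1/4}d^{-3/4}\},
\]
and no larger order suffices. Controlling only $d$ lags forces $\Delta\lesssim1/d$. A guarantee of this kind needs an upper confidence bound for the maximal autocorrelation, whereas the smallest non-rejected threshold is a lower one.

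\item[2)] Let $\Lambda=\sum_{1\le h<2d}\rho(h)^2$ be the population Box--Pierce sum of a stationary series. Theorem \ref{t1} with $k=d$ gives $I_d\lesssim\Lambda+d\Lambda^2$ whenever $\Lambda<1/16$. By Theorem \ref{t2} this is sharp as well.

\item[3)] Qualitative moment and mixing conditions do not improve the bounds. The sequence $\rho(h)(1-|h|/M)_+$ belongs to a Gaussian moving average, and $\sigma_d^2$ is upper semicontinuous in $\rho$. Letting $M\to\infty$ shows that $\Is$ is already the supremum over such processes.

\item[4)] For non-stationary series the forecaster has to keep the coefficients for a while. Let $r=\lceil1/\Delta\rceil<d$ and $0<\varepsilon<1$. Put $s_j=1-j/(r+1)$ for $0\le j\le r$, put $s_j=\varepsilon^{j-r}/(r+1)$ for $r<j\le d$, and let $v_j=(s_{j-1}-s_j)^{1/2}$. The covariance matrix $\mathrm{Id}-vv^T$ has leading minors $s_j$ and correlations of modulus at most $1/r$. Concatenating independent standardised Gaussian blocks of this type gives a series with \emph{all} correlations bounded by $\Delta$. If the coefficients may change in every period, its prediction error is at most $2\varepsilon$ at a fraction $1-r/d$ of all times.

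\item[5)] We do not determine the exact logarithmic factors in Theorem \ref{t2}(ii) and Theorem \ref{t3}. We have also made no attempt to optimise constants.
\end{enumerate}
\end{remark}

\section{Properties of the Sample Correlogram}

We now turn to the consequences for testing. Given $X_1,\dots,X_n$, let $\hat\gamma_X(h)=n^{-1}\sum_{t=1}^{n-h}X_tX_{t+h}$ and $\hat\rho_X(h)=\hat\gamma_X(h)/\hat\gamma_X(0)$. For independent Gaussian noise and $0<\eta<1$, the statistic $\sqrt n\max_{1\le h\le n^\eta}|\hat\rho_X(h)|$ has a Gumbel limit after centring and scaling by logarithmic terms (Xiao and Wu, 2014). The maximum correlation test therefore has critical values of order $\sqrt{\log n}$.

\begin{theorem}\label{t4}
Let $d=\lfloor n^a\rfloor$. In each of the following cases there is $\varepsilon>0$, depending only on $a$, such that the statement holds.
\begin{enumerate}
\item[(i)] Let $0<a<2/3$ and $I_0>0$. Uniformly over all stationary Gaussian series with $I_d\ge I_0$,
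\[
\p\Big(\sqrt n\max_{1\le h<2d}|\hat\rho_X(h)|>n^\varepsilon\Big)\to1 .
\]
\item[(ii)] Let $2/3<a<1$. For large $n$ there are a stationary Gaussian series $X=X^{(n)}$ and an i.i.d.\ standard normal sequence $Z$, defined on one probability space, such that $X$ satisfies $\sigma_d^2\le\exp(-n^\varepsilon)$ and
\[
\max_{1\le h<n}|\hat\rho_X(h)-\hat\rho_Z(h)|=O_\p(n^{-1/2-\varepsilon}).
\]
\end{enumerate}
\end{theorem}

Part (i) needs no mixing or ergodicity. In part (ii) the asymptotic power of the maximum correlation test equals its level for every $\eta<1$. The structure is nevertheless present in the sample, because a least squares autoregression of order $d$ has expected residual sum of squares at most $n\exp(-n^\varepsilon)$.

\section{Proofs}

The analytic lemmas used below are proved in Section \ref{s5}.

\subsection{Proof of Theorem \ref{t1}}\label{s41}

Let $m=d+k$ and let $G$ be the correlation matrix of $X_1,\dots,X_m$. Fix optimal coefficients $\phi$ and a number $v>0$ with $v\ge\sigma_{d,k}^2$. It suffices to bound $\log(1/v)$. Put
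\[
P(z)=\sum_{j=0}^dP_jz^j=v^{-1/2}\Big(1-\sum_{j=1}^d\phi_jz^j\Big).
\]
Let $H$ be the $k\times m$ matrix with $(Hx)_t=\sum_jP_jx_{t-j}$ for $d<t\le m$. Let $L$ be the $m\times m$ lower triangular matrix formed by the first $d$ rows of the identity followed by the rows of $H$. Then $\det(L^TL)=v^{-k}$ and $\operatorname{tr}(LGL^T)\le m$.

Denote by $a_1\ge\dots\ge a_m>0$ the eigenvalues of $L^TL$, and by $g_1,\dots,g_m\ge0$ the diagonal entries of $G$ in a corresponding orthonormal eigenbasis. We have
\[
\sum_ig_i=m,\qquad\sum_i(g_i-1)^2\le\kappa,\qquad\sum_ia_ig_i\le m ,
\]
and consequently
\[
k\log(1/v)\le\sum_{i=1}^m\psi_i,\qquad\psi_i=g_i(1-a_i)+\log a_i .
\]
Call $i$ bad if $g_i<1/2$ and good otherwise. The number $b$ of bad indices satisfies $b\le4\kappa<k$. For good $i$, maximising over $a_i$ gives $\psi_i\le g_i-1-\log g_i\le(g_i-1)^2$. For bad $i$ we have $\psi_i\le\log^+a_i$. Hence
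\begin{equation}\label{basic}
k\log(1/v)\le\kappa+\sum_{i\text{ bad}}\log^+a_i .
\end{equation}
This proves the theorem if $b=0$, so let $b\ge1$.

The nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $H^TH$ are those of the form $Q\mapsto\|PQ\|^2$ on polynomials of degree less than $k$. Put $\lambda_i=0$ for $i>k$. Since $L^TL-H^TH$ is an orthogonal projection,
\begin{equation}\label{weyl}
\lambda_i\le a_i\le1+\lambda_i .
\end{equation}
There is a good index $j\le b+1$. Lemma \ref{l2} gives
\[
a_1\le1+\|P\|_\infty^2\le1+(Cd/k)^{2b+1}a_j ,
\]
so that $\log^+a_1\le Cb\log(2d/k)+\log^+a_j$. If $a_j\le1$, the claim follows from \eqref{basic}. If $a_j>1$, we use for this one index the bound $\psi_j\le(1-a_j)/2+\log a_j$ instead and obtain
\[
k\log(1/v)\le\kappa+Cb^2\log(2d/k)+(b+1)\log a_j-\frac{a_j-1}2 .
\]
The last two terms together are at most $(b+1)\log(2b+2)\lesssim b^2$, which finishes the proof.\qed

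\subsection{Proof of Theorem \ref{t2}}

\textbf{Upper bounds.} For $k\le d$ we apply Theorem \ref{t1} with $\kappa\le4d^2\Delta^2$. For $k\ge d$ we split the $k$ forecast times into consecutive blocks with lengths between $d/3$ and $d$. By (R), Theorem \ref{t1} applies to each block together with its $d$ predecessors. It shows that every $\phi$ has average error at least $\exp(-C(d\Delta^2+d^3\Delta^4))$ on each block, and hence overall.

\medskip
\noindent\textbf{Lower bound in (i).} Let $\delta=\min\{\Delta,1/(4d)\}$, and put $\rho(h)=\delta$ for $1\le h\le d$ and $\rho(h)=0$ for $h>d$. The spectral density takes values in $[1/2,3/2]$, so that $1-\sigma_d^2\ge2d\delta^2/3$. Thus
\begin{equation}\label{small}
\Is(d,\infty,\Delta)\gtrsim\min\{d\Delta^2,1/d\}.
\end{equation}
This settles the case of bounded $d\Delta$. For large $d\Delta$ we use the following construction.

Let $4\le N\le d/100$ be an integer and let $p=\lfloor d/(8N)\rfloor$, so that $8N\le d/p\le16N$. Fix a smooth even function $\chi_0:\R\to[0,1]$ which equals $1$ on $[-3/4,3/4]$ and vanishes outside $(-1,1)$. Put $\chi(\theta)=\chi_0(p\theta)$ for $|\theta|\le1/2$. Given a symmetric probability measure $\nu$ on $\T$, let $\nu_p$ be the $1/p$-periodic probability measure whose image under $\theta\mapsto p\theta$ is $\nu$. Define
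\begin{equation}\label{mu}
\mu_0=(1-\chi)\,d\theta+\chi\,\nu_p,\qquad\mu=\mu_0/\mu_0(\T).
\end{equation}
Note that $\mu_0(\T)\ge1/2$, and that $\mu$ is the spectral measure of a real stationary Gaussian series.

\begin{Lemma}\label{l0}
Let $d\Delta^2\le1/100$. There is an absolute constant $C_1\ge1$ with the following property. Suppose that $K\ge1$, $4\le N\le(d\Delta/(C_1K))^2$, $N\le M\le\infty$ and
\[
|\hat\nu(l)|\le K/\sqrt N\qquad\text{for }1\le l\le M .
\]
Then $|\hat\mu_0(h)-1_{\{h=0\}}|\le\Delta/2$ for $|h|\le dM/(32N)$, and so $|\hat\mu(h)|\le\Delta$ for all such $h\ne0$. If $\nu$ is supported on at most $N$ points, then $\mu$ satisfies $I_d\ge N^2/d$.
\end{Lemma}

\begin{proof}
We have $\hat\mu_0(h)-1_{\{h=0\}}=\sum_{l\ne0}\hat\nu(l)\hat\chi(h-pl)$ and $|\hat\chi(h)|\lesssim p^{-1}(1+|h|/p)^{-2}$. For $|h|\le pM/2$ the terms with $|l|\le M$ contribute $O(K/(p\sqrt N))$, and the others contribute $O(1/(pM))$. The total is $O(K\sqrt N/d)$, which proves the first claim.

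For the second claim, the arc $|\theta|\le1/(2p)$ contains at most $N+1$ points of the support of $\mu$. Lemma \ref{l4} gives $I_d\ge(8N-N-3)^2/d\ge N^2/d$.
\end{proof}

We always take $N=2q$ with $q$ the largest prime that the lemma permits. If $d\Delta\ge2C_1K$, then $N\simeq(d\Delta/K)^2$ by Bertrand's postulate.

Lemma 1 of Andersson (2008), a consequence of the character sum estimate of Katz (1989), states that for every prime $q$ and integer $B\ge2$ there are $\vartheta_1,\dots,\vartheta_q\in\T$ with
\begin{equation}\label{katz}
\Big|\sum_{t=1}^qe(l\vartheta_t)\Big|\le(B-1)\sqrt q\qquad\text{for }1\le l\le q^B-2 .
\end{equation}
Let $\nu=(2q)^{-1}\sum_t(\delta_{\vartheta_t}+\delta_{-\vartheta_t})$, and take $B=\lceil a\rceil+3$, $K=2B$ and $M=q^B-2$. If $d\Delta$ is large in terms of $a$, then
\[
dM/(32N)\ge2d(2+d\Delta)^a\ge d+k .
\]
By Lemma \ref{l0}, the measure $\mu$ satisfies (W) and $I_d\gtrsim d^3\Delta^4/B^4$.

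\medskip
\noindent\textbf{Lower bound in (ii).} If $k\ge d/43$, we use $\Is(d,k,\Delta)\ge\Is(d,d,\Delta)$ and part (i). Let therefore $m=d+k\ge44k$, and put $N=\lfloor(d\Delta/20)^2\rfloor$. There are signs $\epsilon_1,\dots,\epsilon_N$ with $\|\sum_i\epsilon_iz^i\|_\infty\le5\sqrt N$ (Rudin, 1959). Define weights on $\mathbb Z/m\mathbb Z$ by
\[
w_{\pm i}=1+\epsilon_i,\qquad w_{\pm(N+i)}=1-\epsilon_i\qquad(1\le i\le N),
\]
and $w_i=1$ otherwise. The probability measure $\mu=m^{-1}\sum_iw_i\delta_{i/m}$ satisfies $|\hat\mu(h)|\le20\sqrt N/m\le\Delta$ for $1\le h<m$.

We may assume $\sigma_d^2>0$. Let $P$ be the optimal polynomial with $P(0)=1$, and let $g$ be the polynomial of degree less than $m$ which equals $w_i\overline P/\sigma_d^2$ at each point $e(i/m)$. The normal equations state that $\int\overline P\,d\mu=\sigma_d^2$ and $\int z^j\overline P\,d\mu=0$ for $1\le j\le d$. They translate into $g(0)=1$ and $\deg g<k$.

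Moreover, $g$ vanishes at the $2N$ points with $w_i=0$, all of which satisfy $|\theta|\le2N/m\le N/(22k)$. By Lemma \ref{l3}, the polynomial $f=g-1$ has $\|f\|^2\ge e^x-1$ with $x=cN^2/k$. Exactly $2N$ weights equal $2$, and $|g|^2\le3+\frac32|f|^2$. The discrete Parseval identity therefore gives
\[
\frac1{\sigma_d^2}=\frac1m\sum_{w_i>0}\frac{|g(e(i/m))|^2}{w_i}
=\|g\|^2-\frac1{2m}\sum_{w_i=2}|g(e(i/m))|^2\ge1+\frac{\|f\|^2}4-\frac{3N}m .
\]
For $d\Delta$ large we have $3N/m\le x/8$. The right hand side is then at least $1+(e^x-1)/8\ge e^{x/8}$, so that $I_d\gtrsim d^4\Delta^4/k$.\qed

\subsection{Proof of Theorem \ref{t3}}

\textbf{Lower bound.} We first show that $\Is(d,\infty,\Delta)\gtrsim d\Delta^2\log(2+d\Delta)$. By \eqref{small} we may assume that $d\Delta$ is large. Take the symmetric measure obtained from \eqref{katz} with $B=3$, and let $\nu$ be its convolution with the uniform distribution on $[-q^{-2},q^{-2}]$. For $l\ge q^3-1$ we have $|\hat\nu(l)|\le q^2/(2\pi l)\le1/q$. Hence Lemma \ref{l0} applies with $K=3$ and $M=\infty$, and all autocorrelations of $\mu$ are bounded by $\Delta$. The measure $\chi\nu_p$ has mass at most $2/p$, and it lives within distance $1/(pq^2)$ of a set $\mathcal Z$ of at most $3N$ points.

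Consider the $4N$ orthonormal polynomials
\[
D_i(\theta)=(d+1)^{-1/2}\sum_{j=0}^de\Big(j\Big(\theta-\frac i{d+1}\Big)\Big),\qquad-2N<i\le2N .
\]
Their centres $i/(d+1)$ lie in $|\theta|\le1/(4p)$, and $|D_i|^2\le1/(4dx^2)$ at distance $x$ from the centre. Thus $\int|D_i|^2(1-\chi)\,d\theta\le p/d\le1/(8N)$.

In their span choose orthonormal $f_1,\dots,f_N$ which vanish on $\mathcal Z$. Comparing traces gives $\sum_i\int|f_i|^2(1-\chi)\,d\theta\le1/2$. Since $\|f_i'\|_\infty\lesssim d^{3/2}$, we also have $\int|f_i|^2\chi\,d\nu_p\lesssim(d/p)^3q^{-4}\lesssim1/N$.

Complete the $f_i$ to an orthonormal basis of the polynomials of degree at most $d$, and put $g_i=\int|f_i|^2d\mu$. Then $\sum_{i\le N}g_i\le C$ and $\sum_{i\le d+1}g_i=d+1$. The correlation matrix $\Gamma$ of size $d+1$ has determinant $\prod_{j=1}^d\sigma_j^2\ge\sigma_d^{2d}$. Hadamard's inequality and concavity yield
\[
-dI_d\le\log\det\Gamma\le\sum_{i=1}^{d+1}(\log g_i-g_i+1)\le\sum_{i=1}^N(1+\log g_i)\le N\log\frac{eC}N .
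\]
As $N\simeq d^2\Delta^2$, this is the desired bound.

For the second term let $k<\infty$, $M=32k$ and $K=2\sqrt{\log(4M)}$. If $d\Delta<2C_1K$, the second term is dominated by the first. Otherwise we follow Erd\H{o}s and R\'enyi (1957) and draw $\vartheta_1,\dots,\vartheta_q$ independently and uniformly. By Hoeffding's inequality, their symmetrised empirical measure satisfies $|\hat\nu(l)|\le K/\sqrt N$ for all $1\le l\le M$ with probability at least $1/2$. Since $dM/(32N)\ge d+k$, Lemma \ref{l0} gives $\Is(d,k,\Delta)\gtrsim d^3\Delta^4/K^4$.

\medskip
\noindent\textbf{Upper bound.} For $k\le\Delta^{-20}$ the bound follows from Theorem \ref{t2}, so let $k>\Delta^{-20}$. Let $\mu$ satisfy (W). Theorem \ref{t2} and (R) show that $I_d\lesssim d$. Let $P$ be the optimal polynomial, normalised by $\int|P|^2d\mu=1$ and $P(0)=1/\sigma_d$. Define
\[
s=\log(1+\Delta^2|P|^2)\ge0,\qquad A=\int s\,d\theta,\qquad S=\sqrt{dA}.
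\]
We will show that $A$ controls $I_d$, and then compare $A$ with $\int s\,d\mu\le\Delta^2$.

\smallskip
\noindent\textbf{Step 1: Reduction to a bound for $A$.}
We use \eqref{basic} and \eqref{weyl} on a window of length $2d$, with $v=\sigma_d^2$. Since $\log(1+\lambda)\le2\ell+\log(1+\Delta^2\lambda)$, they give
\[
dI_d\le\kappa+8\kappa\ell+\sum_{i=1}^d\log(1+\Delta^2\lambda_i),\qquad\kappa\le4d^2\Delta^2 .
\]
The numbers $1+\Delta^2\lambda_i$ are the eigenvalues of the form $\int e^s|Q|^2d\theta$ on polynomials of degree less than $d$. This integral equals the average of its integrand over any grid $\theta+j/(2d)$, $0\le j<2d$. The form is thus a compression of the diagonal matrix with entries $e^{s(\theta+j/(2d))}\ge1$. By interlacing, the last sum is at most $\sum_js(\theta+j/(2d))$. Integrating over $\theta$, we obtain
\begin{equation}\label{red}
I_d\lesssim d\Delta^2\ell+A .
\end{equation}
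If $S<\Delta$ we are done, so assume $S\ge\Delta$.

\smallskip
\noindent\textbf{Step 2: Regularity of $s$.}
By the Fej\'er--Riesz theorem $e^s=|F|^2$, where $F$ has degree at most $d$ and no zeros in the closed unit disc. Let $s_y$ and $\omega_y=d+\partial_ys_y\ge0$ be the functions associated with $F$ in Lemma \ref{l1}. Here they are smooth up to $y=0$, and
\begin{equation}\label{energy}
\sum_h|h||\hat s(h)|^2=\int s\,(d-\omega_0)\,d\theta\le S^2 .
\end{equation}
The optimal polynomial has no zeros in the open unit disc, so $\|P\|_\infty\le2^d/\sigma_d$ and $A\lesssim d$. Lemma \ref{l1} and \eqref{poisson} give $s\le s_y+dy\le A(1+2/y)+dy$. Choosing $y=\sqrt{A/d}$, we obtain
\begin{equation}\label{sup}
\|s\|_\infty\lesssim S\lesssim d\le\Delta^{-2}.
\end{equation}
Put $y_0=\Delta^{10}$. Parseval's identity and \eqref{energy} show that
\begin{equation}\label{l2w}
\int_0^{y_0}\|\omega_y\|^2dy\le d^2y_0+S^2/2\lesssim S^2 .
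\end{equation}
Since $y\omega_y$ increases with $y$, we have $\frac12y\omega_y\log(1/y)\le\int_y^{\sqrt y}\omega_t\,dt\le\|s\|_\infty+d\sqrt y$. Hence
\begin{equation}\label{supw}
\|y\omega_y\|_\infty\lesssim S/\log(1/y)\qquad(0<y\le y_0).
\end{equation}

\smallskip
\noindent\textbf{Step 3: Coarse and very fine scales.}
By (W),
\[
\sum_{h\ge1}\rho(h)^2e^{-2hy_0}/h\lesssim\Delta^2\ell+1/(ky_0)\lesssim\Delta^2\ell .
\]
Cauchy--Schwarz and \eqref{energy} therefore give $|\int s_{y_0}d\mu-A|\lesssim\Delta S\sqrt\ell$.

Next, $|F|\ge1$ on the closed disc by the minimum principle, so Bernstein's inequality gives $\omega_y\le d+2\|F'\|_\infty\le3de^{\|s\|_\infty}$. With $y_1=y_0e^{-\|s\|_\infty}$ we thus have $\int_0^{y_1}\omega_y\,dy\le\Delta^2$. Since $s_{y_0}\le s+\int_0^{y_0}\omega_y\,dy$, we conclude that
\begin{equation}\label{scales}
A\lesssim\Delta^2+\Delta S\sqrt\ell+\int_{y_1}^{y_0}\Big(\int y\omega_y\,d\mu\Big)\frac{dy}y .
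\end{equation}

\smallskip
\noindent\textbf{Step 4: Intermediate scales.}
Fix $y\in[y_1,y_0]$ and partition $\T$ into $\lceil1/y\rceil$ equal arcs. Let $w_j$ be the $\mu$-mass of the $j$th arc and $f_j$ the supremum of $y\omega_y$ on it. Lemma \ref{l1} gives
\[
\sum_jf_j\lesssim d,\qquad\sum_jf_j^2\lesssim y\|\omega_y\|^2 .
\]
The arcs with $w_j<\Delta^3$ contribute $O(d\Delta^3)=O(\Delta)$ to $\sum_jf_jw_j$. To the remaining arcs, of which there are at most $\Delta^{-3}$, we apply Lemma \ref{l5} with
\[
M=\min\{k,\lfloor\Delta/y\rfloor\},\qquad B=B(y)=\lfloor\log M/(5\ell)\rfloor .
\]
As $M\ge\min\{k,y^{-1/2}\}\ge\Delta^{-5}$, we have $B\ge1$ and $1/B\lesssim\ell/\log(1/y)+\ell/\log k$. Together with \eqref{supw} this yields
\[
\int y\omega_y\,d\mu\lesssim\Delta\Big(1+\frac S{\log(1/y)}+\|\omega_y\|\sqrt{\frac y{B(y)}}\Big).
\]
By \eqref{sup} we have $\int_{y_1}^{y_0}dy/y\lesssim S$ and $\int_{y_1}^{y_0}dy/(y\log(1/y))\lesssim\ell$. Consequently
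\[
\int_{y_1}^{y_0}\frac{dy}{yB(y)}\lesssim\ell^2+\frac{S\ell}{\log k}.
\]
We insert these bounds into \eqref{scales}, using Cauchy--Schwarz and \eqref{l2w} for the last term, and obtain
\[
S^2/d=A\lesssim\Delta S\ell+\Delta S^{3/2}(\ell/\log k)^{1/2}.
\]
Hence $S\lesssim d\Delta\ell+d^2\Delta^2\ell/\log k$, and \eqref{red} finishes the proof.\qed

\subsection{Proof of Theorem \ref{t4}}

Constants may here depend on $a$ and $I_0$. We use two facts about a nonzero polynomial $Q$ of degree at most two in a Gaussian vector. They are the inequality of Carbery and Wright (2001) and hypercontractivity (Janson, 1997, Chapter 5):
\[
\p\big(|Q|\le x\|Q\|_{L^2}\big)\lesssim\sqrt x,\qquad\|Q\|_{L^r}\le(r-1)\|Q\|_{L^2}\quad(r\ge2).
\]

\noindent\textbf{Proof of (i).} By Theorem \ref{t2} with $k=d$ there is $1\le h<2d$ with $|\rho(h)|\gtrsim d^{-3/4}$. Hence $\|\hat\gamma_X(h)\|_{L^2}\ge|\E\hat\gamma_X(h)|\gtrsim n^{-3a/4}$. With probability tending to one uniformly, $|\hat\gamma_X(h)|\ge n^{-3a/4}/\log n$ by the first fact and $\hat\gamma_X(0)\le\log n$ by Markov's inequality. The claim follows for every $\varepsilon<1/2-3a/4$.

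\medskip
\noindent\textbf{Proof of (ii).} Choose $a'\in(1/2,3a/4)$ and put $\Delta=n^{-a'}$. Then $d\Delta^2\to0$, while $d\Delta$ grows like a power of $n$. We use \eqref{mu} with the atoms \eqref{katz}, where $B$ is fixed so large that Lemma \ref{l0} covers all lags $|h|<n$. This gives
\[
I_d\gtrsim n^{3a-4a'},\qquad\widehat{\chi\nu_p}(h)=\hat\chi(h)+O(\Delta)\quad(|h|<n),\qquad1/p\lesssim d\Delta^2\le n\Delta^2 .
\]
Let $Z'$ be obtained from $Z$ by the filter with transfer function $\xi=1-\sqrt{1-\chi}$, and note that $0\le\xi\le\chi$. Let $Y$ be an independent stationary Gaussian series with spectral measure $\chi\nu_p$. Put $V=Y-Z'$. Then $X=Z+V$ has spectral measure $\mu_0$, and standardising it does not change $\hat\rho_X$.

The cross-covariances of $Z$ and $V$ are $-\hat\xi(h)$, and the autocovariances of $V$ satisfy
\[
\gamma_V(0)\lesssim1/p,\qquad\sum_{|h|<n}\gamma_V(h)^2\lesssim\|\xi^2+\chi\|^2+n\Delta^2\lesssim n\Delta^2 .
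\]
For $0\le h<n$ consider
\[
Q_h=\hat\gamma_X(h)-\hat\gamma_Z(h)=\frac1n\sum_{t=1}^{n-h}(Z_tV_{t+h}+V_tZ_{t+h}+V_tV_{t+h}).
\]
Lemma \ref{l0} gives $|\E Q_h|\le\Delta$. Isserlis' formula and Cauchy--Schwarz, applied to each of the three sums, give
\[
\operatorname{Var}(Q_h)\lesssim\frac1n\Big(\gamma_V(0)+\|\xi\|^2+\sum_{|j|<n}\gamma_V(j)^2\Big)\lesssim\Delta^2 .
\]
Hypercontractivity with $r=\log n$ shows that $\max_h|Q_h|=O_\p(\Delta\log n)$. Since $\hat\gamma_Z(0)\to1$ in probability and $|\hat\rho_X|\le1$, the same bound holds for $\max_h|\hat\rho_X(h)-\hat\rho_Z(h)|$. Any $\varepsilon<\min\{a'-1/2,\,3a-4a'\}$ has the required properties.\qed

\section{Inequalities for Polynomials and Measures on the Circle}\label{s5}

\subsection{Polynomials}

For $y>0$ let
\[
\Pi_y(\theta)=\sum_{h\in\mathbb Z}e^{-|h|y}e(h\theta)=\sum_{l\in\mathbb Z}\frac{2y}{y^2+4\pi^2(\theta+l)^2}
\]
be the Poisson kernel, and write $u_y=\Pi_y*u$. The two series show that $y\Pi_y$ increases with $y$ and that
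\begin{equation}\label{poisson}
\Pi_y\le1+\frac2y,\quad|\partial_y\Pi_y|\le\frac{\Pi_y}y,\quad|\partial_\theta\Pi_y|\le\frac{2\pi\Pi_y}y,\quad\Pi_y(\theta)\ge\frac1{21y}\ \text{ for }|\theta|\le y .
\end{equation}

\begin{Lemma}\label{l1}
Let $F\ne0$ have degree at most $d$, and put $u=\log|F|^2$ and $\omega_y=d+\partial_yu_y$. Then $\omega_y\ge0$, $\int\omega_y\,d\theta=d$ and $u\le u_y+dy$. The function $y\omega_y$ increases with $y$, and $\omega_y(\theta)\simeq\omega_y(\theta')$ for $|\theta-\theta'|\le y$. If $e(\theta_i)$ are distinct zeros of $F$, then $\omega_y(0)\ge\sum_i\Pi_y(\theta_i)$.
\end{Lemma}

\begin{proof}
Reflecting zeros in the circle, we can write $u=\mathrm{const}+\sum_{j=1}^d\log|1-\beta_jz|^2$ with $|\beta_j|\le1$. Then $u_y$ is obtained by replacing $z$ with $e^{-y}z$, and differentiation gives
\[
\omega_y=\sum_{j=1}^d\frac{1-|\beta_j|^2e^{-2y}}{|1-\beta_je^{-y}z|^2}.
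\]
The $j$th term is a translate of $\Pi_{y+y_j}$, where $y_j=-\log|\beta_j|\ge0$ and $\Pi_\infty=1$. All claims follow from this and the properties of $\Pi_y$.
\end{proof}

The next lemma is the rigidity property mentioned in the introduction. It is an inequality of Remez type for singular values.

\begin{Lemma}\label{l2}
Let $P$ have degree at most $d$ and let $k\le d$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of the form $Q\mapsto\|PQ\|^2$ on polynomials of degree less than $k$ satisfy
\[
\lambda_{b+1}\ge(ck/d)^{2b+1}\|P\|_\infty^2\qquad(0\le b<k).
\]
\end{Lemma}

\begin{proof}
We work with complex polynomials. After rotating and scaling, $u=\log|P|^2$ is nonpositive and vanishes at $\theta=0$. Put
\[
N=\lfloor k/(b+1)\rfloor,\qquad\eta=(b+1)/(2d),\qquad\delta=2\eta N\in[k/(2d),1],
\]
and let $J=[-\eta,\eta]$. Consider the $(b+1)$-dimensional space of polynomials
\[
Q(z)=(1+z+\dots+z^{N-1})\,r(z^N),\qquad\deg r\le b .
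\]
They have degree less than $k$ and satisfy $\|Q\|^2=N\|r\|^2$. We estimate the three factors of $PQ$ on $J$.

First, Lemma \ref{l1} gives $\int(-u)\Pi_\eta\,d\theta\le d\eta$. By \eqref{poisson}, the average of $u$ over $J$ is therefore at least $-6(b+1)$. Second, $|1+\dots+z^{N-1}|\ge2N/\pi$ on $J$.

Third, for $\zeta=|\zeta|e(\theta_0)$ we have $|e(\theta)-\zeta|\ge(1+|\zeta|)|\sin\pi(\theta-\theta_0)|$. The average of $\log|\sin\pi\theta|$ over any arc of length $\delta$ is at least $\log(\delta/e)$. Factorising $r$, we find that the average of $\log|r(z^N)|$ over $J$ is at least $\log\|r\|+b\log(\delta/e)$.

Jensen's inequality on $J$ now gives
\[
\|PQ\|^2\ge2\eta\,e^{-6(b+1)}(2N/\pi)^2(\delta/e)^{2b}\|r\|^2\ge(c\delta)^{2b+1}\|Q\|^2 ,
\]
and the claim follows from the Courant--Fischer theorem.
\end{proof}

We also need an $L^2$ variant of the theorem of Erd\H{o}s and Tur\'an (1950) on the distribution of zeros.

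\begin{Lemma}\label{l3}
Let $g$ have degree at most $k$ and $g(0)=1$. Suppose that $N\ge44$ and that $g$ has $2N$ distinct zeros $e(\theta_i)$ with $|\theta_i|\le N/(22k)$. Then $\log\|g\|^2\gtrsim N^2/k$.
\end{Lemma}

\begin{proof}
Let $u=\log|g|^2$, so that $\int u\ge0$, and put $y=N/(22k)\le1$. By Lemma \ref{l1} and \eqref{poisson},
\[
\int u\,\partial_y\Pi_y\,d\theta=\omega_y(0)-k\ge\frac{2N}{21y}-k\ge k .
\]
The function $\varphi=y^2\partial_y\Pi_y/3$ satisfies $|\varphi|\le1$, $\int\varphi=0$ and $\int\varphi^2\le y/3$. Jensen's inequality for the density $1+\varphi$ gives
\[
\log\|g\|^2\ge\int(1+\varphi)u-\int(1+\varphi)\log(1+\varphi)\ge\frac{ky^2}3-\frac y3\ge\frac{ky^2}6 .\qedhere
\]
\end{proof}

\subsection{Measures}

The following lemma extends Rosenblatt's gap phenomenon to gaps that contain atoms. Its proof combines two standard tools for orthogonal polynomials, the Pr\"ufer phase and the separation of zeros of paraorthogonal polynomials (see Simon, 2005, and Golinskii, 2002).

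\begin{Lemma}\label{l4}
Let $\mu$ be a symmetric probability measure with infinite support. If a closed arc $J$ of length $w<1$ contains at most $N$ points of the support, then $I_d\ge(dw-N-2)_+^2/d$.
\end{Lemma}

\begin{proof}
Let $\Phi_j$ be the monic orthogonal polynomials of $\mu$, let $\Phi_j^*(z)=z^j\Phi_j(1/z)$, and let $\alpha_j\in(-1,1)$ be the partial autocorrelations. The Durbin--Levinson recursion states that
\[
\Phi_j=z\Phi_{j-1}-\alpha_j\Phi_{j-1}^*,\qquad\sigma_d^2=\prod_{j=1}^d(1-\alpha_j^2).
\]
On the circle the unimodular functions $\Theta_j=z\Phi_j/\Phi_j^*$ satisfy $\Theta_0=z$ and
\[
\Theta_j=z\,\Theta_{j-1}\frac{1-\alpha_j\overline{\Theta_{j-1}}}{1-\alpha_j\Theta_{j-1}} .
\]
The fraction has a continuous argument bounded by $2x_j$, where $x_j=\arcsin|\alpha_j|$. Along $J$ the argument of $\Theta_d$ therefore increases by at least $2\pi dw-4\sum_jx_j$. Hence $\Psi=z\Phi_d-\Phi_d^*$ has at least $dw-\frac2\pi\sum_jx_j-1$ zeros in $J$.

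Let $\zeta_1=e(\theta_1)$ and $\zeta_2=e(\theta_2)$ be two consecutive ones. The polynomial $\Psi$ is orthogonal to $z,\dots,z^d$, and hence to $z\Psi/((z-\zeta_1)(z-\zeta_2))$. This means that
\[
\int\frac{|\Psi|^2}{\sin\pi(\theta-\theta_1)\sin\pi(\theta-\theta_2)}\,d\mu=0 .
\]
Outside $(\theta_1,\theta_2)$ the integrand is nonnegative and has finitely many zeros, so this open arc meets the support. Thus $\Psi$ has at most $N+1$ zeros in $J$, and $\sum_jx_j\ge(dw-N-2)_+$. Finally,
\[
I_d=-2\sum_j\log\cos x_j\ge\sum_jx_j^2\ge\frac1d\Big(\sum_jx_j\Big)^2 .\qedhere
\]
\end{proof}

The last lemma is related to the power sum bound of Montgomery (1994, Chapter 5, Theorem 10). We need a weighted version which tolerates an arbitrary positive background measure. The proof uses a Riesz product with nonnegative coefficients, a device familiar from the resonance method.

\begin{Lemma}\label{l5}
Let $0<\Delta\le1/4$, and let $B,M$ be positive integers with $M\ge\Delta^{-5B}$. Let $\mu$ be a probability measure with $|\hat\mu(h)|\le\Delta$ for $1\le h<M$. If $w_j$ are the masses of at most $\Delta^{-3}$ disjoint arcs of length at most $\Delta/M$, then for all $f_j\ge0$
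\[
\sum_jf_jw_j\le17\Delta\Big(\frac1B\sum_jf_j^2+\max_jf_j^2\Big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
Distribute the indices over groups $J_1,\dots,J_B$, always adding the next index to a group with the currently smallest sum of the $f_j^2$. Each group then has sum at most $B^{-1}\sum_jf_j^2+\max_jf_j^2$. Put $\tau_b=(\sum_{j\in J_b}w_j^2)^{1/2}$ and discard the groups with $\tau_b=0$. By Cauchy--Schwarz it suffices to show that $\sum_b\tau_b\le17\Delta$.

Move the mass of the $j$th arc to one of its points $\theta_j$. The resulting measure $\mu_1$ satisfies $|\hat\mu_1(h)|\le(1+2\pi)\Delta$ for $0<|h|<M$. Let $\mathcal C$ be the cone of Fourier transforms of finite positive measures on $\T$. It is closed under products and conjugation. By positivity of the Fej\'er kernel, the average
\[
\langle F\rangle=\frac1M\sum_{|h|<M}\Big(1-\frac{|h|}M\Big)F(h)
\]
is nonnegative on $\mathcal C$. Define
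\[
U_b(h)=\tau_b^{-1}\sum_{j\in J_b}w_je(h\theta_j),\qquad W=\prod_b|1+U_b|^2 .
\]
The functions $|U_b|^2-1$, $W-1$ and $\hat\mu_1-\sum_b\tau_bU_b$ belong to $\mathcal C$. In particular $\langle W\rangle\ge1$. Furthermore,
\[
(2U_b-1)|1+U_b|^2=(U_b-\overline{U_b})+2U_b^2+2U_b|U_b|^2+(|U_b|^2-1).
\]
The first term on the right is odd in $h$, and the others lie in $\mathcal C$. The remaining factors of $W$ are even and lie in $\mathcal C$. Consequently $\langle U_bW\rangle\ge\langle W\rangle/2$, and so
\[
\frac12\sum_b\tau_b\,\langle W\rangle\le\langle\hat\mu_1W\rangle\le(1+2\pi)\Delta\langle W\rangle+\frac{W(0)}M .
\]
Since $U_b(0)\le\Delta^{-3/2}$, we have $W(0)\le(4\Delta^{-3})^B\le\Delta^{-4B}\le\Delta M$. Hence $\sum_b\tau_b\le(4+4\pi)\Delta\le17\Delta$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersson, J. (2008). On some power sum problems of Montgomery and Tur\'an. \emph{Int. Math. Res. Not.}; arXiv:0706.4131.

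Babayan, N. M. and Ginovyan, M. S. (2023). Asymptotic behavior of the prediction error for stationary sequences. \emph{Probab. Surv.} 20.

Bastian, P. (2024). Detecting relevant deviations from the white noise assumption for non-stationary time series. arXiv:2411.06909.

Borichev, A., Kononova, A. and Sodin, M. (2020). Notes on the Szeg\H{o} minimum problem. II. Singular measures. \emph{Israel J. Math.} 240; arXiv:1902.00872.

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65.

B\"ucher, A., Dette, H. and Heinrichs, F. (2023). A portmanteau-type test for detecting serial correlation in locally stationary functional time series. \emph{Stat. Inference Stoch. Process.} 26.

Campbell, J. Y., Lo, A. W. and MacKinlay, A. C. (1997). \emph{The Econometrics of Financial Markets}. Princeton University Press.

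Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

van Delft, A. and Dette, H. (2024). A general framework to quantify deviations from structural assumptions in the analysis of nonstationary function-valued processes. \emph{Ann. Statist.} 52.

Erd\H{o}s, P. and R\'enyi, A. (1957). A probabilistic approach to problems of Diophantine approximation. \emph{Illinois J. Math.} 1.

Erd\H{o}s, P. and Tur\'an, P. (1950). On the distribution of roots of polynomials. \emph{Ann. of Math.} 51.

Fama, E. F. (1970). Efficient capital markets: a review of theory and empirical work. \emph{J. Finance} 25.

Golinskii, L. (2002). Quadrature formula and zeros of para-orthogonal polynomials on the unit circle. \emph{Acta Math. Hungar.} 96.

Hill, J. B. and Motegi, K. (2020). A max-correlation white noise test for weakly dependent time series. \emph{Econometric Theory} 36.

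Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Katz, N. M. (1989). An estimate for character sums. \emph{J. Amer. Math. Soc.} 2.

Montgomery, H. L. (1994). \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society.

Rosenblatt, M. (1957). Some purely deterministic processes. \emph{J. Math. Mech.} 6.

Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10.

Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2. American Mathematical Society.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20.

Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} 24; see also arXiv:1105.3423.

\endgroup
\end{document}
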